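# THE ASSIGNMENT PROBLEM AND ITS SMALL SUBMATRICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A permutation $p$ *solves* a real $n$ by $n$ matrix $a$ if its sum $\Sigma a_{ip_i}$ is greatest. Motzkin [1, Sec. 3(b)] considered what can be done when one is told only the outcome of this problem for each two by two submatrix. He observed that for $n=3$ at most two permutations then remain in contention. We ask *how many can remain in contention for large $n$, when the solving permutation of every $k$ by $k$ submatrix is known.*

A permutation is ruled out at once if it can be improved within $k$ rows. The others are the local optima of $k$-exchange search. We show that, for each fixed $k\ge2$ and in the absence of ties, the greatest possible number of these is

$$(n!)^{1/k}e^{O(n)}.$$

This bounds the number of contenders for every $k$. For $k=2,3,5$ we show that the contenders can be this numerous; for other $k$ that is left open.

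The upper bound holds for any set of permutations in which no quotient $p^{-1}q$ has a circuit (cycle) of exactly $k$ elements. For $k=2$ these are the reverse-free sets of Füredi, Kantor, Monti and Sinaimeri [2], and the bound is a theorem of Cibulka [3]. For $k\ge3$ the best earlier bound on local optima that we know is the one inherited from $k=2$, with exponent $\frac12$. When only $k$-circuits are excluded we know of none with exponent below 1. Large sets without short circuits have been obtained from graphs of large girth [3, 4], and local optima of random instances of related problems have been counted in [5].

The subjects are taken in this order:

Candidates and stable permutations
Lower bounds
Cycles with unobstructed halves
The upper bound
Related problems

The main new step is the lemma under the third heading. The results quoted from elsewhere are stated at the end. Throughout, $n\ge k\ge2$, and $O(n)$ denotes a quantity of either sign, at most $n$ times a constant depending on $k$.

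**2. Candidates and stable permutations.** Call $a$ *generic* if its $n!$ permutation sums are distinct; each square submatrix then has a unique solving permutation. Two generic matrices are *$k$-alike* if every $k$ by $k$ submatrix has the same solving permutation in both. We compare three numbers.

(*a*) A *candidate* for a generic $a$ is a permutation solving some matrix $k$-alike to $a$. Let $c_k(n)$ be the greatest number of candidates for one matrix.

(*b*) A permutation is *$k$-stable* for $a$ if every change of it in at most $k$ rows lowers its sum. Let $s_k(n)$ be the greatest number of $k$-stable permutations of one matrix.

(*c*) Let $M_k(n)$ be the greatest size of a set $F$ of permutations such that no $p^{-1}q$, with $p,q\in F$, has a circuit of exactly $k$ elements.

In any $k$ rows, a candidate solves the submatrix that it occupies. Hence it is $k$-stable. If $p^{-1}q$ has a circuit on $k$ rows, then in these rows $p$ and $q$ are different permutations of one submatrix, and they cannot both be $k$-stable. Thus

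$$c_k(n)\le s_k(n)\le M_k(n).$$

For $k=2$ the data can be condensed. In the derived matrix $a'$ of [1], which Motzkin takes from De Francesco, $a'_{ij}$ counts the two by two submatrices whose greater diagonal contains the place $(i,j)$. It is noted there that nothing is lost for $n\le3$. In fact, generic $a$ and $b$ with $a'=b'$ are 2-alike for every $n$, by an argument used by Chow [6] for threshold functions. The number $\Sigma b'_{ij}a_{ij}$ is obtained by adding, over all two by two submatrices, the $a$-sum of the diagonal that is greater in $b$. It is therefore less than $\Sigma a'_{ij}a_{ij}$ unless $a$ and $b$ always choose the same diagonal.

We regard the $2n$ *lines* (rows and columns) as vertices, and each *cell* $(i,j)$ as an edge joining its row to its column. A set of cells is then a bipartite graph, and a permutation is a perfect matching. The edges of a cycle of length $2k$, taken alternately, form its two *halves*. The quotient $p^{-1}q$ has a circuit of $k$ elements exactly when some $2k$-cycle has one half in $p$ and the other in $q$.

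THEOREM 1. *For every $k\ge2$ there is a constant $C=C(k)$ such that $M_k(n)\le C^n n^{n/k}$ for all $n$.*

THEOREM 2. *For all $n\ge k\ge2$, some generic matrix has at least $25^{-n}n^{n/k}$ permutations that are $k$-stable.*

THEOREM 3. *If a set of cells has no cycle of length $\le2k$, then $c_k(n)$ is at least the number of permutations contained in it. For $k=2,3,5$ we have $c_k(n)\ge n^{n/k}e^{O(n)}$.*

COROLLARY. *For fixed $k\ge2$, both $s_k(n)$ and $M_k(n)$ are $(n!)^{1/k}e^{O(n)}$. For $k=2,3,5$, so is $c_k(n)$.*

The corollary follows since $(n/e)^n\le n!\le n^n$.

Theorem 1 is an analogue for permutations of the Bondy–Simonovits theorem [7], which says that a graph on $n$ vertices without $2k$-cycles has mean degree at most a constant times $n^{1/k}$. For regular bipartite graphs it implies that theorem, by Sec. 7(3). The classical graphs attaining the Bondy–Simonovits bound exist for $k=2,3,5$, whereas Theorem 1 is sharp, apart from $C$, for every $k$.

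**3. Lower bounds.** (*a*) To prove Theorem 2, let $a=-b$, where the $b_{ij}$ are independent and uniform on $[0,1]$. Almost surely $a$ is generic. Put $x=n^{1/k-1}/(2e)$. The identity is $k$-stable if all $b_{ii}\le x$ and if

$$b_{i_1i_2}+b_{i_2i_3}+\cdots+b_{i_ji_1}>jx$$

for every circuit $(i_1\cdots i_j)$ with $2\le j\le k$.

One such inequality fails with probability at most $(jx)^j/j!\le(ex)^j\le\frac14$. There are at most $n^j/2$ circuits of $j$ elements, so these probabilities add up to at most

$$\tfrac12\sum_{j=2}^k\left(n^{1/k}/2\right)^j\le n/4 .$$

The inequalities are increasing events and do not involve the diagonal. By Harris's inequality (Sec. 7(2)), and since $1-y\ge e^{-2y}$ for $0\le y\le\frac14$, they all hold with probability at least $e^{-n/2}$. The expected number of $k$-stable permutations is therefore at least

$$n!\,x^ne^{-n/2}\ge\left(n^{1/k}/(2e^{5/2})\right)^n,$$

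and $2e^{5/2}<25$. Q.E.D.

(*b*) To prove Theorem 3, let $G$ be the given set. Give the cells outside $G$, in a fixed order, the values $-n,-2n,-4n,\cdots$, and give those of $G$ any values in $(0,1)$. Almost every choice is generic.

Two permutations of the same $k$ by $k$ submatrix differ along cycles of length $\le2k$, so they use different sets of cells outside $G$. The contributions of these cells differ by at least $n$, and those of the cells of $G$ by less than $k$. Hence all the generic matrices so obtained are $k$-alike. Any permutation $p\subset G$ solves one of them: take values near 1 on $p$ and near 0 on the rest of $G$. This proves the first statement.

Now let $k=2,3$ or $5$. By Sec. 7(3), for $q=2,4,8,\cdots$ there is an $m$ by $m$ block, $m=1+q+\cdots+q^k$, that has no cycle of length $\le2k$ and contains at least $((q+1)/e)^m\ge(m^{1/k}/e)^m$ permutations. Admit also a single cell, $m=1$. Consecutive sizes have ratio at most $2^{k+1}$.

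Place such blocks along the diagonal, each time the largest that fits. Their sizes satisfy $\Sigma m_i=n$ and $m_i\le(1-2^{-k-1})^{i-1}n$. Since $y\ln(1/y)\le\sqrt y$, we have

$$\Sigma m_i\ln(n/m_i)\le\Sigma\sqrt{nm_i}=O(n).$$

The union of the blocks thus contains at least $n^{n/k}e^{O(n)}$ permutations. Q.E.D.

**4. Cycles with unobstructed halves.** For Theorem 1 we need a $2k$-cycle whose halves avoid a given family of obstacles.

LEMMA. *For every $k\ge2$ there are $\gamma\ge1$ and $\lambda_0\ge4$ with the following property. Let $\lambda\ge\lambda_0$ and $D\ge\lambda^\gamma n^{1/k}$. Let $G$ be a set of at least $nD/\lambda$ cells, with at most $D$ in any line. Let certain subsets $E$ of $G$, each with at least two cells, be called obstacles, and suppose that*

$$\sum_E(8k^2\lambda D)^{-|E|}\le n.$$

*Then $G$ has a $2k$-cycle neither half of which contains an obstacle.*

There may be more than $nD^2$ obstacles of two cells, enough to include all pairs of adjacent cells. So it is essential that only halves are tested. Morris and Saxton [8] find $2k$-cycles well spread over arbitrary sets of edges, but their bound gains only a factor of order $(D/n^{1/k})^{k/(k-1)}$ for each further edge, and we need more than $D$.

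Our cycles have the same shape as those of [7, 8], two paths from a root joined by a zigzag. The rapidly increasing thresholds below follow a device of Conlon, Janzer and Lee [9].

Put

$$\eta=\lambda^{-k-1},\qquad L_0=L_1=1,\qquad L_{i+1}=L_i^3\,\eta^{-k-2}\quad(i\ge1).$$

Then $L_k$ is a power of $\lambda$ with exponent depending only on $k$. Define $\gamma$ by $\lambda^\gamma=\lambda^2L_k$. We take $\lambda_0$ large in terms of $k$.

(*a*) *Critical walks.* A walk of length $i$ in $G$ is a sequence of vertices, numbered $0,\cdots,i$, with consecutive ones adjacent. For $i\le k$ call it *rich* if its ends are joined by more than $L_i$ walks of length $i$. Call it *critical* if it is rich and no shorter consecutive portion of it is rich.

The mean degree of $G$ is at least $D/\lambda$. By Sec. 7(1) there are at least $2n(D/\lambda)^k$ walks of length $k$. At most $4n^2L_k\le n(D/\lambda)^k$ of them are not rich. Each rich one has a critical portion, of length between 2 and $k$, and there are fewer than $k^2$ possibilities for the length and position of this portion. A walk of length $\ell$ occurs in a given position in at most $D^{k-\ell}$ walks of length $k$. Hence, for some $\ell$ with $2\le\ell\le k$, the number of critical walks of length $\ell$ is at least

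$$nD^\ell/(k^2\lambda^k)\ge5\eta nD^\ell.$$

Fix this $\ell$, and write $L=L_\ell$, $B=L_{\ell-1}$, $\alpha=B^2/(\eta L)$. From the definition of $L$, and from $D\ge L$,

$$\alpha B=\eta^{k+1},\qquad B/(\eta D)\le\alpha\le\eta. \tag{1}$$

The *stem* of a walk is what remains when its last vertex is removed. Our critical walks have at most $2nD^{\ell-1}$ stems. They have at most $2nD^\ell/L$ ordered pairs of ends, since there are at most $2nD^\ell$ walks of length $\ell$ altogether.

Whenever fewer than $\eta D$ of the remaining critical walks have a given stem, or fewer than $\eta L$ have given ends, discard those walks. At most $4\eta nD^\ell$ are lost in all. The surviving family $\mathcal W$ has

$$|\mathcal W|\ge\eta nD^\ell$$

and the following properties, where "random" means uniformly random.

(A) A random member with a given stem has a prescribed last vertex with probability at most $1/(\eta D)$.

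(B) For $0\le i<\ell$, at most $B$ walks of length $i$ between two given vertices occur as portions of members.

(C) For $1\le i<\ell$, a random member with given ends has a prescribed $i$th vertex with probability at most $\alpha$.

Here (B) holds because such portions are not rich. For (C), apply (B) before and after the $i$th vertex: at most $B^2$ of the at least $\eta L$ members qualify.

(*b*) *A random cycle.* Let $r=k-\ell+1$. Choose $W_1$ at random in $\mathcal W$. Then choose $W_2$ at random among the members with the same ends as $W_1$, then $W_3$ among those with the same stem as $W_2$, and so on alternately up to $W_{2r}$.

Both kinds of step have symmetric transition matrices, and the first and last steps are of the same kind. So every $W_\nu$ is uniform on $\mathcal W$, and the reversed sequence has the same distribution as the original one.

All these walks begin at the same vertex $x_0$. Let $w_\nu$ be the common last vertex of $W_{2\nu-1}$ and $W_{2\nu}$. Let $u_0$ be the last vertex of the stem of $W_1$, and $u_\nu$ that of the stem of $W_{2\nu}$. Form the closed walk $Z$ that

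- goes from $x_0$ to $u_0$ along the stem of $W_1$,
- continues through $w_1,u_1,\cdots,w_r,u_r$, and
- returns to $x_0$ along the stem of $W_{2r}$.

Its length is $2(\ell-1)+2r=2k$. Reversing the sequence reverses $Z$ and interchanges its two sets of alternate edges.

Each of the $2k$ places on $Z$ has a *level*, its number on the walk from which it is taken. We claim that two given places hold the same vertex with probability at most $2\alpha$. There are three cases.

If one place is that of $w_\nu$, we may suppose, by reversal, that the other precedes it. The other is then determined by the earlier walks and the stem of $W_{2\nu-1}$, and (A) gives $1/(\eta D)\le\alpha$.

If both have the same level $i$, $1\le i<\ell$, the later one is the $i$th vertex of some $W_{2\nu}$, and the other belongs to an earlier walk. Now (C) gives $\alpha$.

If the levels are $i<i'<\ell$, then the walk supplying the place of level $i'$ must have an $i'$th vertex that can be reached from its first vertex in exactly $i$ steps. By (B), at most $2nD^i\cdot B\cdot D^{\ell-i'}\le2nBD^{\ell-1}$ members have this property. The probability is at most $2B/(\eta D)\le2\alpha$.

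Thus $Z$ fails to be a $2k$-cycle with probability at most $4k^2\eta$.

(*c*) *The halves.* One set of alternate edges of $Z$ consists of the following edges $f_1,\cdots,f_k$:

- for $t<\ell$, $f_t$ is the $t$th edge of $W_1$ if $\ell-t$ is even, and of $W_{2r}$ if $\ell-t$ is odd;
- for $0\le\nu<r$, $f_{\ell+\nu}$ is the last edge of $W_{2\nu+1}$.

We call the walk named here the *carrier* of $f_t$, and direct $f_t$ along it. Thus $f_t$ is edge number $t^*=\min(t,\ell)$ of its carrier.

Let $T\subset\{1,\cdots,k\}$ have $j\ge2$ elements, and prescribe directed edges $g_t$ for $t\in T$. We show that

$$\Pr(f_t=g_t\text{ for all }t\in T)\le\frac{\eta}{nD^j}. \tag{2}$$

Let $\sigma$ be the least element of $T$. Let $\tau$ be its least element $\ge\ell$ or, if there is none, its greatest element. Put $h=\tau^*-\sigma^*+1$, and let $j_0$ be the number of elements of $T$ that are $\le\tau$. These elements have distinct values of $t^*$, so $j_0\le h$.

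All carriers begin at $x_0$. The event in (2) therefore implies the following event $A$, which concerns only the carrier of $f_\tau$: its edge number $\tau^*$ is $g_\tau$, and from its first vertex the tail of $g_\sigma$ can be reached in exactly $\sigma^*-1$ steps.

For such a walk there are at most $D^{\sigma^*-1}$ first vertices, then by (B) at most $B$ portions leading to the tail of $g_\tau$, and at most $D^{\ell-\tau^*}$ continuations after $g_\tau$. Hence

$$\Pr(A)\le\frac{BD^{\ell-h}}{|\mathcal W|}\le\frac{B}{\eta nD^h}.$$

The small factor still needed comes from one of three sources.

(i) Suppose $j>j_0$. Then $\tau\ge\ell$, and each remaining element of $T$ is $\ell+\nu$ with $\nu>\tau-\ell$. The walks $W_1,\cdots,W_{2\nu-1}$ determine $A$ and the edges $f_\ell,\cdots,f_{\ell+\nu-1}$. Given these walks, the tail $u_\nu$ of $f_{\ell+\nu}$ is as prescribed with probability at most $\alpha$, by (C). Its head is then as prescribed with probability at most $1/(\eta D)$, by (A). Since $1\le j-j_0\le k-1$, the probability in (2) is at most

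$$\frac{B}{\eta nD^{j_0}}\left(\frac{\alpha}{\eta D}\right)^{j-j_0}\le\frac{\alpha B\eta^{-k}}{nD^j}=\frac{\eta}{nD^j}.$$

(ii) Suppose $j=j_0<h$. Then $\Pr(A)\le B/(\eta nD^{j+1})\le\eta/(nD^j)$, by (1).

(iii) Suppose $j=j_0=h$. As $h\ge2$, the number $i=\tau^*-1$ belongs to $T$, and $1\le i<\ell$. The carrier of $f_i$ is $W_1$ or $W_{2r}$, and by the alternation in the definition it is not the carrier of $f_\tau$. Given all the other walks, it is a random member with given ends (for $W_1$, use reversal). Its $i$th vertex must be the head of $g_i$, which by (C) has probability at most $\alpha$. We obtain $\alpha B/(\eta nD^j)\le\eta/(nD^j)$.

This proves (2). By reversal it also holds for the other set of alternate edges.

An obstacle of $j\le k$ cells can be assigned places and directions in a half in at most $(2k)^j$ ways. So the probability that either set of alternate edges contains an obstacle is at most

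$$\frac{2\eta}{n}\sum_{|E|\le k}\left(\frac{2k}{D}\right)^{|E|}\le2\eta(16k^3\lambda)^k=\frac{2(16k^3)^k}{\lambda}.$$

For large $\lambda_0$, this and $4k^2\eta$ add up to less than 1. Q.E.D.

**5. The upper bound.** Let $F$ be as in Sec. 2(*c*). Call a set of cells *admissible* if it lies in a member of $F$. Call a set of $k$ cells *forbidden* if it is not admissible. By hypothesis, every $2k$-cycle has a forbidden half.

We confine the admissible sets to successively sparser graphs, using the container theorem of Sec. 7(4). Cibulka [3] proceeds by a related thinning for $k=2$.

Put $\rho=n^{1/k}$, and let

$$\Phi(D)=\max_G\ \sum_{I\subset G,\ I\text{ admissible}}\rho^{-|I|},$$

where $G$ runs over the sets with at most $D$ cells in each line. Then $|F|\le\rho^n\Phi(n)$, so it suffices to prove $\ln\Phi(n)\le O(n)$. We first show that, for $D=\lambda^\gamma\rho$ with $\lambda\ge\lambda_0$,

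$$\ln\Phi(D)\le\ln\Phi(D/2)+\frac{2n}{\lambda}\bigl(1+4(\gamma+1)\ln\lambda\bigr). \tag{3}$$

Fix $G$, and apply the container theorem to its forbidden subsets, with $\theta=1/(8k^2\lambda D)$. An admissible $I\subset G$ contains no forbidden set. It therefore has a subset $S$, with $|S|\le8k^2\theta|G|\le n/\lambda$, which determines a container $K\supset I$.

Every forbidden subset of $K$ contains an obstacle. The obstacles have at least two cells and satisfy $\Sigma\theta^{|E|}\le\theta|K|\le n$. If $|K|\ge nD/\lambda$, the lemma would give a $2k$-cycle in $K$ with no forbidden half. Hence $|K|<nD/\lambda$.

It follows that at most $4n/\lambda$ lines contain more than $D/2$ cells of $K$. Let $K'$ be what remains of $K$ when these lines are emptied; it too is determined by $S$. Since $I$ has at most one cell in any line, it is the disjoint union of $S$, a set $S'$ of at most $4n/\lambda$ cells, and an admissible subset of $K'$. Summing over $S$ and $S'$, we find

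$$\sum_{I}\rho^{-|I|}\le Q^2\,\Phi(D/2),\qquad Q=\sum_{X\subset G,\ |X|\le4n/\lambda}\rho^{-|X|}.$$

With $z=\lambda^{\gamma+1}$,

$$Q\le z^{4n/\lambda}\left(1+\frac1{\rho z}\right)^{nD}\le z^{4n/\lambda}e^{n/\lambda},$$

and (3) follows.

Now start from $D=n$, and halve $D$ until $D<\lambda_0^\gamma\rho$. The values of $\lambda$ used in (3) are all at least $\lambda_0$ and form a geometric progression of ratio $2^{1/\gamma}$. The terms $(1+\ln\lambda)/\lambda$ therefore have a sum bounded in terms of $k$. At the end,

$$\Phi(D)\le(1+1/\rho)^{nD}\le\exp(\lambda_0^\gamma n).$$

This proves Theorem 1. Q.E.D.

**6. Related problems.** We add some consequences and open questions, always for fixed $k$.

(1) Suppose the circuit lengths in any finite nonempty set of integers $\ge2$ are excluded from the quotients. The greatest size of $F$ is then $(n!)^{1/k}e^{O(n)}$, where $k$ is the longest excluded length. Indeed Theorem 1 needs only that length, while the permutations of Theorem 2 avoid all lengths from 2 to $k$.

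(2) From the $k$ by $k$ solutions of a generic matrix, all its $k$-stable permutations can be listed in $(n!)^{1/k}e^{O(n)}$ steps. Proceed row by row, keeping the partial permutations that agree with the data in every $k$ of their rows. After $m\ge k$ rows, those occupying a given set of columns are $k$-stable for an $m$ by $m$ matrix. So at most $2^ns_k(m)$ are kept.

(3) For an array with $d\ge2$ indices (cf. problem 6 of [1]), let an assignment consist of $n$ cells, no two agreeing in any index. Call it $k$-stable if every replacement of at most $k$ cells that yields another assignment lowers its sum. For fixed $d$, the greatest number of these is

$$(n!)^{d-2+1/k}e^{O(n)}.$$

For the upper bound, describe an assignment by $d-1$ permutations and fix all but the last. The last is then $k$-stable for an ordinary matrix. For the lower bound, repeat Sec. 3(*a*) with the same $x$. There are now $(n!)^{d-1}$ assignments, and at most $(k!)^{d-2}n^j$ ways of replacing $j\le k$ cells by new ones.

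(4) Consider pairings of $2n$ elements with a weight on each pair (the fixpointless involutions of [1, Sec. 6]). The greatest number that lose weight under every exchange of at most $k$ pairs is again $(n!)^{1/k}e^{O(n)}$. Every pairing joins some $n$ elements to the other $n$, which gives the upper bound $4^ns_k(n)$. For the lower bound, repeat Sec. 3(*a*) with at least $n!$ pairings and at most $(2n)^j$ exchanges of $j$ pairs.

(5) For $k\ne2,3,5$ the order of $c_k(n)$ is not determined here. Theorem 3 would give $(n!)^{1/k}e^{O(n)}$ if regular bipartite graphs of girth greater than $2k$ and degree of order $m^{1/k}$ existed for a sequence of sizes $m$ with bounded ratios. We do not know whether that many candidates can exist without such graphs. Nor do we know the best exponential factor in Theorem 1; the constant given by our proof is very large.

**7. Results used.** (1) A graph with $N$ vertices and mean degree $d$ has at least $Nd^k$ walks of length $k$ [10].

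(2) For independent real random variables, the probability that several increasing events all occur is at least the product of their probabilities [11].

(3) A $d$-regular bipartite graph on $m+m$ vertices has at least $m!(d/m)^m\ge(d/e)^m$ perfect matchings [12]. For $k=2,3,5$ and every prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2k+2$ with $1+q+\cdots+q^k$ vertices on each side. For $k=2$ it is the incidence graph of a projective plane; for $k=3,5$ see [13].

(4) The container theorem, in the form of Campos and Samotij [14, Theorem A]. Let some $k$-subsets of a finite set $G$ be called forbidden, and let $0<\theta\le1/(8k^2)$. To every $I\subset G$ containing no forbidden set one can assign a set $S\subset I$ with $|S|\le8k^2\theta|G|$, and a set $K$ with $I\subset K\subset G$ depending only on $S$, such that the following holds. There is a family of subsets $E$ of $K$, each with at least two elements, such that $\Sigma\theta^{|E|}\le\theta|K|$ and every forbidden subset of $K$ contains some $E$.

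## BIBLIOGRAPHY

1. T. S. Motzkin, *The assignment problem*, Proc. Sympos. Appl. Math. vol. 6 (1956) pp. 109–125.

2. Z. Füredi, I. Kantor, A. Monti, and B. Sinaimeri, *On reverse-free codes and permutations*, SIAM J. Discrete Math. vol. 24 (2010) pp. 964–978.

3. J. Cibulka, *Maximum size of reverse-free sets of permutations*, SIAM J. Discrete Math. vol. 27 (2013) pp. 232–239. Contains the case $k=2$ of Theorem 1 and shows it to be sharp.

4. G. Harcos and D. Soltész, *New bounds on even cycle creating Hamiltonian paths using expander graphs*, Combinatorica vol. 40 (2020) pp. 435–454.

   J. Byrne and M. Tait, *Improved upper bounds on even-cycle creating Hamilton paths*, arXiv:2304.02164.

5. D. A. Grundel, P. A. Krokhmal, C. A. S. Oliveira, and P. M. Pardalos, *On the number of local minima for the multidimensional assignment problem*, J. Comb. Optim. vol. 13 (2007) pp. 1–18.

   B. Manthey and J. van Rhijn, *Counting locally optimal tours in the TSP*, arXiv:2410.18650. A bound with exponent $\frac12$ for the expected number of 2-optimal tours under random weights.

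6. C. K. Chow, *On the characterization of threshold functions*, Proc. Sympos. Switching Circuit Theory and Logical Design (1961) pp. 34–38.

7. J. A. Bondy and M. Simonovits, *Cycles of even length in graphs*, J. Combin. Theory Ser. B vol. 16 (1974) pp. 97–105.

8. R. Morris and D. Saxton, *The number of $C_{2\ell}$-free graphs*, Adv. Math. vol. 298 (2016) pp. 534–580. Also the source of the plan of combining well-spread even cycles with repeated use of containers.

9. D. Conlon, O. Janzer, and J. Lee, *More on the extremal number of subdivisions*, Combinatorica vol. 41 (2021) pp. 465–494.

10. G. R. Blakley and P. Roy, *A Hölder type inequality for symmetric matrices with nonnegative entries*, Proc. Amer. Math. Soc. vol. 16 (1965) pp. 1244–1245.

11. T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. vol. 56 (1960) pp. 13–20.

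12. G. P. Egorychev, *The solution of van der Waerden's problem for permanents*, Adv. Math. vol. 42 (1981) pp. 299–305. Independently D. I. Falikman, Mat. Zametki vol. 29 (1981) pp. 931–938.

13. C. T. Benson, *Minimal regular graphs of girths eight and twelve*, Canad. J. Math. vol. 18 (1966) pp. 1091–1094.

14. M. Campos and W. Samotij, *Towards an optimal hypergraph container lemma*, arXiv:2408.06617. The method is due to J. Balogh, R. Morris, and W. Samotij, J. Amer. Math. Soc. vol. 28 (2015) pp. 669–709, and to D. Saxton and A. Thomason, Invent. Math. vol. 201 (2015) pp. 925–992.
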